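# The Price of Linear Programming Decoding for Binary Real Slepian–Wolf Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real Slepian–Wolf code multiplies the source by a real matrix and applies a fixed-rate scalar quantizer to each output. Dey, Jaggi and Langberg showed that such codes attain the Slepian–Wolf rate under integer programming decoding, and asked whether a good matrix would allow linear programming (LP) instead. We answer this for an i.i.d. binary source $Y$ with side information $X$. The matrix and the quantization intervals are arbitrary. The decoder solves the relaxation over the unit cube, with any linear objective that depends only on the side information.

If $0<H(Y|X)<H(Y)$, the best rate under LP decoding is strictly larger than $H(Y|X)$. For uniform $Y$, the excess is within absolute constant factors of $I(X;Y)\,h(p)$, where $p$ is the least probability of error in guessing $Y$ from $X$ and $h$ is the binary entropy. For a fixed marginal of $Y$ and $p\to0$, LP decoding needs at least $2-o(1)$ times the Slepian–Wolf rate, and the factor $2$ is best possible. We find the exact leading term of the optimal rate, as $p\to0$, for one-sided errors and for erasures of a uniform source. Without side information, the ratio of the optimal rate to the entropy tends to $1$ as the source becomes sparse.

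## I. Introduction

Slepian and Wolf [1] proved that a source $Y$ can be described at rate $H(Y|X)$ even when only the receiver sees $X$. Dey, Jaggi and Langberg [2] attained this rate with an encoder of the kind used in compressed sensing: a real linear map followed by scalar quantization. For binary $Y$, their decoder solves an integer program (IP). They pointed out that their codes are rate-optimal but have no known efficient decoder, while compressed sensing is decoded by a linear program at a suboptimal rate. They proposed to look for structured matrices, such as totally unimodular ones, for which the IP can be replaced by its LP relaxation.

We show that no choice of matrix and quantizers does this at the Slepian–Wolf rate when $0<H(Y|X)<H(Y)$. The obstruction has two parts. First, a linear program can isolate the source vector only if linearly many measurements constrain it locally. Second, each quantized measurement is partly predictable from the side information, so some of the bits spent on it are wasted. When the side information is good, these effects reinforce each other. Only finely quantized measurements are then likely to constrain the source vector, and each of them wastes many bits.

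We also construct codes that meet the resulting bounds. For uniform $Y$ and arbitrary side information, they determine the excess rate up to absolute constants. For two families of sources, they determine the leading term exactly. In the table, $R_{\rm LP}$ is the optimal rate under LP decoding, and the entries are leading terms as $p\to0$.

| Source | Side information | $H(Y\mid X)$ | $R_{\rm LP}$ |
|---|---|---|---|
| Bernoulli$(p)$ | none | $p\log\frac1p$ | $p\log\frac1p$ |
| uniform | $pn$ ones, on average, read as zeros | $p\log\frac1p$ | $2p\log\frac1p$ |
| uniform | erasures with probability $2p$ | $2p$ | $\frac12p\log\frac1p$ |

Thus LP decoding costs nothing to first order for a sparse binary source on its own. Side information that the encoder cannot see makes it expensive, and for erasures the ratio $R_{\rm LP}/H(Y|X)$ is unbounded.

Section II reviews earlier work and lists the tools we use. Section III defines the model and states the results. Section IV proves the lower bounds, Sections V and VI give the constructions, and Section VII concludes.

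## II. Background and Definitions

### A. Source coding with side information

Let $(\mathbf X,\mathbf Y)=(X_j,Y_j)_{j\le n}$ be i.i.d. copies of $(X,Y)$, where $Y\in\{0,1\}$ is not constant and $X$ takes finitely many values. The decoder knows $\mathbf X$. This is the corner point of the Slepian–Wolf region on which [2] concentrates. Logarithms are binary. Put $H=H(Y|X)$ and
$$
\alpha=\min_y\Pr\{Y=y\},\qquad \theta(x)=\min_y\Pr\{Y=y\mid X=x\},
$$
$$
p=\mathbb E\,\theta(X),\qquad \kappa=\frac{\operatorname{Var}\mathbb E[Y|X]}{\operatorname{Var}Y}.
$$
Let $\hat Y_j$ be a most likely value of $Y_j$ given $X_j$, so that $\Pr\{\hat Y_j\ne Y_j\}=p$. We have $p\le\alpha$ and $2p\le H\le h(p)$. Also, $\kappa>0$ exactly when $X$ and $Y$ are dependent. When $p>0$ we write $\rho=\alpha/p$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $B(N,u)=\sum_{i\le u}\binom Ni$.

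### B. Linear codes over finite fields

Linear codes over finite fields attain the Slepian–Wolf rate [3], and polar codes do so efficiently [4]. Feldman and Stein [5] attained channel capacity with an LP built from the convex hulls of local codes. One can also apply a finite-field syndrome code to quantized real measurements [6]. All of these encoders use modular arithmetic, which the encoder of [2] does not have.

### C. Linear codes over the real field

Most work on LP recovery counts measurements. Minimizing the $\ell_1$ norm recovers a $k$-sparse vector from $O(k\log n)$ measurements [7]. Expander matrices need $O(k\log(n/k))$ measurements [8], which for a binary vector amount to $O(k\log^2(n/k))$ bits. A nonnegative $k$-sparse vector is determined by $2k+1$ moments [9]. For a uniform binary vector and a generic matrix, the relaxation over the cube has a threshold at $n/2$ exact measurements [10], [11]. That result rests on counting the cells of a hyperplane arrangement [12].

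The rate lost by quantizing compressed measurements is studied in [13], [14]. The scheme of [15] economizes on both measurements and bits, using a peeling decoder. We know of no earlier work that determines the bit rate of LP decoding over all matrices and quantizers.

### D. Tools

We use five known results.

**(T1)** *Kolmogorov–Rogozin inequality* [16]. Let $\xi_j$ be independent bits and let $M>0$. Suppose that at least $a\ge1$ indices $j$ satisfy both $|d_j|\ge M$ and $\min_y\Pr\{\xi_j=y\}\ge\alpha'$. Then $\sum_j d_j\xi_j$ lies in a given closed interval of length $2M$ with probability at most $C/\sqrt{\alpha'a}$.

**(T2)** *Peres's theorem* [17]. Flip each bit of a uniform binary vector independently with probability $\delta\le1/2$. Any given halfspace contains exactly one of the original and the resulting vector with probability at most $C\sqrt\delta$.

**(T3)** *Khintchine's inequality* [18]. For independent uniform signs $\varepsilon_j$, we have $\mathbb E|\sum_j d_j\varepsilon_j|\ge\|d\|_2/\sqrt2$.

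**(T4)** *Upper bound theorem* [19], in a weak form. A polytope of dimension at most $d$ with at most $N$ facets has at most $2B(N,d/2)$ vertices.

**(T5)** *Expander matrices* [8, Proposition 6 and Lemma 16]. Let $1\le s\le N/4$ and $0<\epsilon<1$. There is a $0/1$ matrix with $N$ columns, $O(s\log(N/s)/\epsilon^2)$ rows and $O(\log(N/s)/\epsilon)$ ones per column, all of whose kernel vectors $g$ satisfy $\|g_T\|_1\le\epsilon\|g_{T^c}\|_1$ whenever $|T|\le s$.

## III. The LP Decoding Model

**Encoder.** The encoder consists of a matrix $\mathbf D\in\mathbb R^{m\times n}$ with rows $\mathbf D_i$, and nondecreasing maps $Q_i:\mathbb R\to\{1,\dots,q_i\}$ with $q_i\ge2$. It sends $U_i=Q_i(\mathbf D_i\mathbf Y)$ for $i\le m$. Its rate is $\frac1n\sum_i\log q_i$. There is no restriction on $m$, on the entries of $\mathbf D$, or on the quantization thresholds.

**Decoder.** Let $K_i(u)$ be the convex hull of
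$$
\{\mathbf D_i\mathbf y:\ \mathbf y\in\{0,1\}^n,\ Q_i(\mathbf D_i\mathbf y)=u\}.
$$
For each $\mathbf x$, the decoder has an objective $\mathbf c_{\mathbf x}\in\mathbb R^n$ and a polyhedron $T_{\mathbf x}$ defined by at most $r_n=o(n)$ linear constraints. It solves
$$
\text{minimize }\ \mathbf c_{\mathbf X}\cdot\mathbf z\quad\text{subject to}\quad \mathbf z\in[0,1]^n\cap T_{\mathbf X},\qquad \mathbf D_i\mathbf z\in K_i(U_i)\ \ (i\le m). \tag{1}
$$
Decoding succeeds if $\mathbf Y$ is the unique optimal solution. Let $R_{\rm LP}$ be the infimum of the limit superior of the rate, over sequences of codes whose success probability tends to $1$. By averaging, randomized codes give the same value.

The relaxation of the IP in [2] has objective zero, and $T_{\mathbf x}$ holds the typicality constraints. Replacing a quantization cell by the smaller interval $K_i(u)$ can only help. If the relaxed polytope is integral, successful IP decoding implies successful LP decoding. Hence our lower bounds cover every code of the kind sought in [2]. The objective must not depend on the message, since otherwise the decoder could find $\mathbf Y$ by exhaustive search and then choose an objective that selects it. In our constructions, all the constraints that are needed from the message are integer equalities.

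We also consider *LP decoding with rounding*. Here (1) must have a unique optimum. The decoder keeps its integral coordinates and fills in the others by any rule based on $(\mathbf X,\mathbf U)$, however expensive. Call the corresponding optimal rate $R_{\rm rnd}$. Clearly $R_{\rm rnd}\le R_{\rm LP}$.

The first theorem answers the question of [2].

**Theorem 1.** *Let $p>0$.*

*(a) We have $R_{\rm LP}\ge R_{\rm rnd}\ge H+p\kappa\alpha/72$. In particular, both rates exceed $H$ if $X$ and $Y$ are dependent.*

*(b) If $X$ and $Y$ are independent and $\omega=\Pr\{Y=1\}/\Pr\{Y=0\}$ is not an algebraic unit, then $R_{\rm LP}>H$.*

An algebraic unit is a number $\omega$ such that $\omega$ and $1/\omega$ are both algebraic integers. Part (b) therefore covers every transcendental bias, and every rational bias except $1/2$.

The loss is much larger when the side information is good.

**Theorem 2.** *For every $\epsilon>0$ there is $\rho_0$ such that every source with $p>0$ and $\alpha/p\ge\rho_0$ satisfies*
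$$
R_{\rm LP}-H\ \ge\ (1-\epsilon)\max\left\{\frac p2,\ \frac{H}{\log(1/p)}\right\}\log\frac\alpha p .
$$
*In particular, for fixed $\alpha$ and $p\to0$, we have $R_{\rm LP}\ge(2-o(1))H$, uniformly over the side information.*

For a uniform source we obtain the order of the loss at every level of correlation.

**Theorem 3.** *Every binary source satisfies $R_{\rm LP}\le C\,h(p)$. If $Y$ is uniform, then*
$$
c\,I(X;Y)\,h(p)\ \le\ R_{\rm LP}-H\ \le\ C\,I(X;Y)\,h(p).
$$

Finally, each of the two terms in Theorem 2 is attained.

**Theorem 4.** *(a) Let $Y$ be uniform, and let $X$ be the result of erasing $Y$ with probability $\xi$. Then $H=\xi$ and, as $\xi\to0$,*
$$
R_{\rm LP}=(1+o(1))\,\frac\xi4\log\frac1\xi .
$$

*(b) Let $X\in\{0,1\}$ satisfy $X\le Y$, with $\Pr\{Y=1\}=\alpha\le1/2$ and $\Pr\{X\ne Y\}=p$. As $p\to0$, uniformly in $\alpha\in[p,1/2]$,*
$$
H=(1+o(1))\,p\log\frac1p,\qquad R_{\rm LP}=(1+o(1))\,p\log\frac{\alpha}{p^2}.
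$$

Taking $\alpha$ fixed in (b) shows that the factor $2$ in Theorem 2 is best possible. Taking $\alpha=p$ gives a sparse source with no side information.

## IV. Proof of Theorem 1 and Theorem 2

Throughout this section $p>0$. Define the *loss* of row $i$ as
$$
\lambda_i=\log q_i-H(U_i|\mathbf X)\ge0 .
$$
If the error probability tends to zero, Fano's inequality gives $H(\mathbf U|\mathbf X)\ge nH-o(n)$. Hence
$$
\sum_i\log q_i\ \ge\ nH+\sum_i\lambda_i-o(n). \tag{2}
$$
We first bound the loss of one row, and then the number of rows.

**Lemma 5.** *Every row satisfies the following.*

1. $\lambda_i\ge\kappa\alpha/72$.
2. *$\lambda_i\ge1/144$ if $\rho$ exceeds an absolute constant.*
3. *$\lambda_i\ge(1-Cs/\sqrt\rho)\log s-2$ for every integer $s$ with $2\le s\le q_i$.*

**Proof.** Drop the index $i$. A zero row has loss $\log q$, so assume the row is a unit vector $d$, and put $S=\sum_jd_jY_j$. Let $V$ indicate that $U$ is one of the top $\lfloor q/2\rfloor$ levels. Set
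$$
\beta_0=\lfloor q/2\rfloor/q\in[1/3,1/2],\qquad Z=\Pr\{V=1|\mathbf X\},\qquad \eta^2=\mathbb E(Z-\beta_0)^2 .
$$
The loss is the expected divergence of the conditional law of $U$ from the uniform law. Pinsker's inequality therefore gives $\lambda\ge2\eta^2$.

*Part 1.* We use the fact that a balanced threshold function correlates with its linear form, as in [20]. We may assume $\eta\le1/12$, so that $\mathbb EV\in[1/4,3/4]$. Let $\tau$ be the threshold defining $V$, and let $\tilde S=\sum_j d_j\tilde Y_j$ be an independent copy of $S$. Then
$$
\operatorname{Cov}(V,S)=\mathbb E(V-\mathbb EV)(S-\tau)\ge\tfrac14\mathbb E|S-\tau|\ge\tfrac18\mathbb E|S-\tilde S|.
$$
By (T3), and since $\sqrt u\ge u$ on $[0,1]$,
$$
\mathbb E|S-\tilde S|\ge\frac1{\sqrt2}\,\mathbb E\sum_jd_j^2\,1\{Y_j\ne\tilde Y_j\}\ge\frac\alpha{\sqrt2}.
$$
Thus $\operatorname{Cov}(V,S)\ge\alpha/12$.

Put $G=\sum_jd_j\mathbb E[Y_j|X_j]$. Its variance is at most $\kappa\alpha$. Since $Y_j$ is binary, $\mathbb E[G|\mathbf Y]$ equals $\kappa S$ plus a constant. Therefore
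$$
\kappa\alpha/12\le\operatorname{Cov}(V,G)=\operatorname{Cov}(Z,G)\le\eta\sqrt{\kappa\alpha}.
$$
This gives $\eta^2\ge\kappa\alpha/144$.

*Part 2.* Let $\mathbf Y'$ be a conditionally independent copy of $\mathbf Y$ given $\mathbf X$. We claim that
$$
\Pr\{\text{a given halfspace separates }\mathbf Y\text{ from }\mathbf Y'\}\le C/\sqrt\rho. \tag{3}
$$
The pair $(Y_j,Y_j')$ has the law obtained by resampling $Y_j$ with probability $\delta=1-\kappa\le2/\rho$. Indeed, both laws have the same marginals and the same probability of disagreement. We may assume $\delta\le1/2$.

Following [21], draw two independent samples of $Y$ for each $j$, select $Y_j$ by a uniform bit, and select $Y_j'$ by that bit flipped with probability $\delta$. Given the samples, the halfspace becomes a halfspace in the selector bits. So (T2) gives (3).

By (3), $2\,\mathbb EZ(1-Z)\le C/\sqrt\rho$. For large $\rho$, it follows that $Z\notin[1/4,3/4]$ with probability at least $1/2$. Hence $\eta^2\ge1/288$.

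*Part 3.* Merge the levels into $s$ consecutive groups of at most $2q/s$ levels each. Let $W$ and $W'$ be the groups produced by $\mathbf Y$ and $\mathbf Y'$. By (3), $\Pr\{W\ne W'\}\le Cs/\sqrt\rho$. Conditional independence and Fano's inequality give
$$
H(W|\mathbf X)=H(W|\mathbf X,W')\le1+(Cs/\sqrt\rho)\log s .
$$
Now use $H(U|\mathbf X)\le H(W|\mathbf X)+\log(2q/s)$. ∎

Say that $\mathbf y\in\{0,1\}^N$ is *exposed* by a matrix $\mathbf W$ if $\mathbf y$ is the only $\mathbf z\in[0,1]^N$ with $\mathbf W\mathbf z=\mathbf W\mathbf y$. The next lemma is proved in the Appendix, by the cell count of [12] and the sampling argument of Clarkson and Shor [22].

**Lemma 6.** *Let $\mathbf W$ be a real $w\times N$ matrix with $2\le w\le N$. It exposes at most $B(N,w)$ vectors. At most $2^{2w+k}B(N,w/2)$ of them lie within Hamming distance $k$ of any given binary vector.*

We apply this on a random set of coordinates that hides the errors of $\hat{\mathbf Y}$. Fix $A\ge2$ and put
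$$
p_A=\mathbb E\big[\theta(X)\,1\{\theta(X)\le1/A\}\big],
$$
so that $p_2=p$. Form a set $J$ by the following rule, independently for each $j$. Write $\theta=\theta(X_j)$.

- If $\theta>1/A$, omit $j$.
- If $\theta\le1/A$ and $Y_j\ne\hat Y_j$, include $j$.
- If $\theta\le1/A$ and $Y_j=\hat Y_j$, include $j$ with probability $(A-1)\theta/(1-\theta)$.

Then $\Pr\{j\in J\}=Ap_A$. Given $(\mathbf X,J)$, the events $\{Y_j\ne\hat Y_j\}$ for $j\in J$ are independent, each with probability $1/A$.

Say that row $i$ *blocks* if $\mathbf D_i\mathbf Y$ is an endpoint of $K_i(U_i)$ and flipping some single bit $Y_j$ with $j\in J$ changes $U_i$.

**Lemma 7.** *Row $i$ blocks with probability at most $Cq_i\sqrt{A/\rho}$.*

**Proof.** We may assume $\rho\ge2A$. Order the coordinates by decreasing $|D_{ij}|$. Let $a$ be the first index in $J$, and put $M=|D_{ia}|$. If the row blocks, then $a$ exists, $M>0$, and $\mathbf D_i\mathbf Y$ lies within $M$ of one of the at most $q_i-1$ jumps of $Q_i$.

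Given $J$, the bits $Y_j$ are independent. Those outside $J$ take each value with probability at least $\alpha-Ap\ge\alpha/2$. Applying (T1) to the first $a-1$ coordinates bounds the conditional probability of blocking by $Cq_i/\sqrt{\alpha a}$. For $a=1$ this bound is trivial.

Finally, with $\sigma=Ap_A\le Ap$, we have $\sum_{l\ge1}\sigma(1-\sigma)^{l-1}l^{-1/2}\le3\sqrt\sigma$. Averaging over $a$ proves the lemma. ∎

Rows that seldom block are of little use to the LP, so there must be many other rows.

**Lemma 8.** *For every $\epsilon\in(0,1/4)$ there are $A_\epsilon>2$ and $\gamma>0$ with the following property. Let $(A,\nu)$ be $(2,1)$ or $(A_\epsilon,2)$, and suppose $p_A>0$. Consider a sequence of codes whose LP success probability tends to $1$. Suppose that, for large $n$, each row outside a fixed set $\mathcal F=\mathcal F_n$ blocks with probability at most $\beta\le1/4$, where*
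$$
m\,h(2\beta)\le\gamma p_An .
$$
*Then $|\mathcal F|\ge(\nu-3\epsilon)p_An$ for large $n$. If $\mathcal F$ is the set of all rows, the conclusion also holds for LP decoding with rounding.*

**Proof.** Put $k=p_An$ and $A_\epsilon=(64e)^{1/\epsilon}$. Choose $\gamma>0$ smaller than both $\epsilon/2$ and $2(1-h(1/2-\epsilon))$. Suppose that $|\mathcal F|<(\nu-3\epsilon)k$ for infinitely many $n$, and consider these $n$.

Let $\mathbf W$ consist of the rows in $\mathcal F$, the other blocking rows, the objective, and the constraint normals of $T_{\mathbf X}$, all restricted to the columns in $J$. We claim that successful decoding implies that $\mathbf W$ exposes $\mathbf Y_J$.

Suppose not. Then there is $\mathbf z\ne\mathbf Y$ in the cube that agrees with $\mathbf Y$ outside $J$ and satisfies $\mathbf W\mathbf z_J=\mathbf W\mathbf Y_J$. For small $\delta>0$, the point $\mathbf Y+\delta(\mathbf z-\mathbf Y)$ is a convex combination of $\mathbf Y$ and its single-bit flips in $J$. For a row that does not block, either $\mathbf D_i\mathbf Y$ is interior to $K_i(U_i)$, or all these flips satisfy its constraint. So the point is feasible for small $\delta$. It has the same objective value as $\mathbf Y$, which contradicts uniqueness.

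By Markov's inequality, with probability at least $1/2$, at most $2\beta m\le\gamma k$ rows outside $\mathcal F$ block. On that event, after padding with zero rows, $\mathbf W$ has $w=\lfloor(\nu-2\epsilon)k\rfloor$ rows. Given $(\mathbf X,J)$, it belongs to a fixed list of at most $B(m,2\beta m)\le2^{\gamma k}$ matrices.

With probability $1-o(1)$, the set $J$ has $Ak+O(n^{2/3})$ elements and contains $k+O(n^{2/3})$ errors. Restrict to this event and fix a matrix in the list. Lemma 6 bounds the probability that it exposes $\mathbf Y_J$ as follows.

If $A=2$, then $\mathbf Y_J$ is uniform given $(\mathbf X,J)$. The probability is at most
$$
2^{-|J|}B(|J|,w)\le2^{-2k(1-h(1/2-\epsilon))+o(n)}.
$$

If $A=A_\epsilon$, each remaining error pattern has probability at most $A^{-k+o(n)}$. Also $B(|J|,w/2)\le e^kA^{(1-\epsilon)k}2^{o(n)}$, and $2w+k\le5k$. The probability is at most
$$
(32eA^{-\epsilon})^k2^{o(n)}=2^{-k+o(n)}.
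$$

In both cases a union bound over the list gives $o(1)$. The success probability is then at most $1/2+o(1)$, a contradiction.

For rounding, let $\mathbf W$ contain all rows, the objective and the normals, on all $n$ columns. Let $\mathbf z^*$ be the unique optimum, and suppose it agrees with $\mathbf Y$ on its integral coordinates. If $\mathbf Y+\mathbf g$ lay in the cube for some nonzero $\mathbf g\in\ker\mathbf W$, then $\mathbf z^*+\delta\mathbf g$ would be another optimum for small $\delta>0$. So $\mathbf W$ exposes $\mathbf Y$, its restriction to $J$ exposes $\mathbf Y_J$, and the same count applies. ∎

**Proof of Theorem 1.** (a) Apply Lemma 8 with $A=2$, with $\mathcal F$ the set of all rows, and with $\beta=0$. Since $\epsilon$ is arbitrary, $m\ge pn-o(n)$. Now use (2) and part 1 of Lemma 5.

(b) We may assume that the rate is at most $2$, so that $m\le2n$. Choose $K$ with $2/\log K\le p/4$. At most $pn/4$ rows have $q_i>K$. Let $\mathcal F$ consist of these rows and of the rows with at most $w$ nonzero entries.

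A row outside $\mathcal F$ has at most $2K$ interval endpoints. By (T1), it blocks with probability at most $CK/\sqrt{\alpha w}$. For a large constant $w$, Lemma 8 applies with $A=2$ and $\epsilon=1/6$, and gives $|\mathcal F|\ge pn/2$. Hence at least $pn/4$ rows have at most $K$ levels and depend on at most $w$ bits.

The losses of such rows range over a finite set. By (2), it suffices to show that none is zero. Zero loss means that $U_i$ is uniform. Write
$$
\Pr\{U_i=u\}=(1+\omega)^{-w}f_u(\omega),
$$
where $f_u$ is the weight enumerator of the subset of $\{0,1\}^w$ mapped to $u$. Uniformity makes $\omega$ a root of every difference $f_u-f_{u'}$.

If $u$ is the level of the all-one word and $u'\ne u$, this difference is a monic integer polynomial. If $u$ is the level of the all-zero word, it has constant term $1$. So $\omega$ and $1/\omega$ are both algebraic integers, contrary to the hypothesis. ∎

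**Proof of Theorem 2.** Fix a small $\epsilon>0$ and let $\rho$ be large in terms of $\epsilon$. Then $p\le1/\rho$ is small, and $H/\log(1/p)\le2p$. It therefore suffices to consider code sequences of limiting rate below $H+3p\log\rho$. By (2) and part 2 of Lemma 5, these have $m\le432\,pn\log\rho$ for large $n$.

Let $s=\lceil\rho^{1/2-\epsilon}\rceil$ and $\mathcal F=\{i:q_i\ge s\}$. By part 3 of Lemma 5, each row in $\mathcal F$ has loss at least $(1/2-2\epsilon)\log\rho$. By Lemma 7, each other row blocks with probability at most $\beta=C\sqrt A\,\rho^{-\epsilon}$.

Since $h(2\beta)\log\rho\to0$ as $\rho\to\infty$, Lemma 8 applies whenever $p_A\ge p/4$. With (2), it shows that the limiting rate $R$ satisfies
$$
R-H\ge(\nu-3\epsilon)(1/2-2\epsilon)\,p_A\log\rho. \tag{4}
$$
Taking $(A,\nu)=(2,1)$ gives the first term of the maximum.

For the second term we may assume $H/\log(1/p)\ge p/2$. Take $A=A_\epsilon$, and split $H=\mathbb E\,h(\theta(X))$ at $\theta=1/A$. Concavity and the bound $h(u)\le u\log(e/u)$ give
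$$
H\le h(p_A)+p\log(eA)\le p_A\log(1/p)+p\log(e^2A).
$$
For large $\rho$ this implies $p_A\ge(1-\epsilon)H/\log(1/p)\ge p/4$. Apply (4) with $\nu=2$, and rescale $\epsilon$. ∎

## V. Proof of Theorem 3

Call a set $S\subseteq[n]$ *good* for a matrix $\mathbf G$ if $\|\mathbf g_S\|_1<\|\mathbf g_{S^c}\|_1$ for every nonzero $\mathbf g\in\ker\mathbf G$. This is the usual null space condition. Subsets of good sets are good.

Using (T5) alone would cost a squared logarithm in bits. We avoid this by placing the coordinates on a tree and measuring moments of degree at most two at every scale. Quadratic functions that peak at the support play the role of the certificates in super-resolution [23].

**Lemma 9.** *Fix $\sigma\in(0,1]$ and let $k=\lceil\sigma n\rceil$. There is a random integer matrix $\mathbf G$ with $n$ columns and the following properties.*

1. *Its row space contains the all-one vector.*
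2. *$\sum_i\log(1+\|\mathbf G_i\|_1)\le Ck\log(2n/k)$.*
3. *Each fixed set of at most $k$ coordinates is good, except with probability at most $2^{-c_\sigma n}$ for large $n$. Here $c_\sigma>0$ depends only on $\sigma$.*

On binary vectors, row $i$ takes at most $1+\|\mathbf G_i\|_1$ values. So property 2 bounds the number of bits needed to send $\mathbf G\mathbf Y$ exactly.

**Proof.** *Construction.* Let $b=13$. Take $k$ complete $2^b$-ary trees of depth $L$, where $L$ is least with $k2^{bL}\ge n$. The roots are at level $0$. Assign the coordinates to leaves by a uniformly random injection, and identify each node with the set of coordinates below it.

If coordinate $i$ has the path $a_1,\dots,a_L\in\{0,1\}^b$ from its root, put
$$
t_i=\sum_{l=1}^L3^{-l}a_l\in[0,1/2]^b,\qquad \phi_i=(1,\ t_i,\ \|t_i\|_2^2).
$$
Then $\|\phi_i\|_1\le b$. Coordinates with the same root but different level-$l$ nodes satisfy $\|t_i-t_j\|_2\ge3^{-l}/2$.

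For a node $v$ and a vector $\mathbf g\in\mathbb R^n$, let $M_v=\sum_{i\in v}g_i\phi_i$. The matrix measures $M_v$ at every root. For $1\le l\le L$, put
$$
s_l=\lfloor k\,512^{1-l}\rfloor,\qquad \epsilon_l=18^{-l}/(32b^2).
$$
If $s_l\ge1$, take the matrix from (T5) with parameters $(k2^{bl},s_l,\epsilon_l)$. Apply it to each of the $b+2$ components of the array $(M_v)$, with $v$ ranging over level $l$. Finally, multiply all rows by $9^L$ to make them integral, and discard zero rows.

Property 1 follows from the root measurements. The number of rows is at most
$$
Ck\Big(1+\sum_{l\ge1} l\,(324/512)^l\Big)\le Ck .
$$
Each column has $\ell_1$ norm at most $C\,9^L36^L\le C2^{bL}\le Cn/k$. Concavity of the logarithm gives property 2.

*A typical set is spread out.* Fix $S$ with $|S|=k$. Call it *spread* if, for every $l<L$, at most $k\,512^{-l}$ of its elements share their level-$l$ node with another element of $S$. This always holds for $l=0$.

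Place the elements of $S$ one at a time. Each enters an occupied level-$l$ node with conditional probability at most $2^{-bl}$. Failure at level $l\ge1$ requires at least $r=\lceil k\,512^{-l}/2\rceil$ such events. Its probability is at most
$$
\binom kr2^{-blr}\le(2e\cdot16^{-l})^r\le2^{-r}.
$$
Since $L$ is bounded in terms of $\sigma$, the set $S$ is spread except with exponentially small probability.

*A spread set is good.* Let $\mathbf g\in\ker\mathbf G$. For $j\in S$, let $u_j$ be the node nearest the root that contains $j$ and no other element of $S$. Write $l(j)$ for its level. The nodes $u_j$ are disjoint.

Set $w_i=\|t_i-t_j\|_2^2/b$ for $i\in u_j$, and $w_i=1$ if $i$ is in no $u_j$. Then $0\le w_i\le1$, and $w_i=0$ exactly when $i\in S$. Define
$$
E=\sum_iw_i|g_i|,\qquad \Phi=\sum_{j\in S}\|M_{u_j}\|_1 .
$$
On $u_j$, the quantity $1-w_i$ is a linear function of $\phi_i$ with coefficients in $[-1,1]$. Hence
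$$
\Big|g_j+\sum_{i\in u_j\setminus\{j\}}(1-w_i)g_i\Big|\le\|M_{u_j}\|_1 .
$$
Summing over $j\in S$ gives
$$
\|\mathbf g_S\|_1\le\|\mathbf g_{S^c}\|_1-E+\Phi. \tag{5}
$$

It remains to bound $\Phi$. Terms with $l(j)=0$ vanish. For $l\ge1$, let $T_l$ be the set of level-$l$ nodes containing some $j\in S$ with $l(j)\ge l$. Since $S$ is spread, $|T_l|\le s_l$.

Let $O_l$ be the set of coordinates whose level-$l$ node misses $S$. Each $i\in O_l$ has $w_i\ge9^{-l}/(4b)$. A level-$l$ node $v\notin T_l$ either lies in $O_l$, or contains a single $j\in S$ with $l(j)<l$. In the second case,
$$
M_v=M_{u_j}-\sum_{i\in u_j\setminus v}g_i\phi_i,\qquad u_j\setminus v\subseteq O_l .
$$
Summing over level-$l$ nodes, we obtain
$$
\sum_{v\notin T_l}\|M_v\|_1\le\Phi+2b\|\mathbf g_{O_l}\|_1\le\Phi+8b^2\,9^lE .
$$
The nodes $u_j$ with $l(j)=l$ belong to $T_l$. By (T5), their contribution to $\Phi$ is at most $\epsilon_l(\Phi+8b^2\,9^lE)$. Summing over $l$ gives $\Phi\le\Phi/2+E/4$, so $\Phi\le E/2$.

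By (5), $\|\mathbf g_S\|_1\le\|\mathbf g_{S^c}\|_1-E/2$. This is the required strict inequality unless $E=0$. If $E=0$, then $\mathbf g_{S^c}=0$, and hence $\mathbf g=0$. ∎

**Proof of Theorem 3.** Use the objective $\|\mathbf z-\hat{\mathbf Y}\|_1$, which is affine on the cube. If $p=0$, no measurements are needed.

Otherwise send $\mathbf G\mathbf Y$ exactly, with $\mathbf G$ from Lemma 9 and $\sigma=2p$. The error set $S=\{j:Y_j\ne\hat Y_j\}$ is independent of $\mathbf G$. Except with exponentially small probability, it has at most $k$ elements and is good. In that case every other feasible point $\mathbf Y+\mathbf g$ satisfies
$$
\|\mathbf Y+\mathbf g-\hat{\mathbf Y}\|_1\ge\|\mathbf Y-\hat{\mathbf Y}\|_1-\|\mathbf g_S\|_1+\|\mathbf g_{S^c}\|_1>\|\mathbf Y-\hat{\mathbf Y}\|_1 .
$$
Hence $R_{\rm LP}\le Cp\log(1/p)\le Ch(p)$.

Now let $Y$ be uniform and write $I=I(X;Y)=1-H$. The identity matrix has rate $1$, so $R_{\rm LP}-H\le\min\{I,Ch(p)\}$. Since $I+h(p)\ge1$, one of $I$ and $h(p)$ is at least $1/2$. This gives the upper bound.

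For the lower bound, Theorem 2 provides an absolute constant $p_0>0$ such that $R_{\rm LP}-H\ge c\,h(p)\ge c\,I\,h(p)$ when $p\le p_0$. For $p>p_0$, the inequality $h(u)\ge4u(1-u)$ gives $I\le\kappa$. Theorem 1(a) then gives $R_{\rm LP}-H\ge p_0I/144\ge c\,I\,h(p)$. ∎

## VI. Exact Leading Terms: Proof of Theorem 4

**Lower bounds.** In (a) we have $p=\xi/2$ and $\rho=1/\xi$. The first term in Theorem 2 gives the claim.

In (b), $\Pr\{X=0\}\in[1/2,1]$, so $H=(1+o(1))p\log(1/p)$. Fix $\epsilon>0$. If $\rho\ge\rho_0$, the second term in Theorem 2 gives
$$
R_{\rm LP}\ge(1-\epsilon-o(1))\,p\big(\log(1/p)+\log\rho\big).
$$
If $\rho<\rho_0$, then $\log\rho=o(\log(1/p))$, and the same bound follows from $R_{\rm LP}\ge H$.

**A common framework for the upper bounds.** In both cases some bits are known from $\mathbf X$. Let $T_{\mathbf X}$ fix them through the single linear constraint $\sum_{j\text{ known}}|z_j-\hat Y_j|=0$. We take the objective to be zero and make the feasible set a single point. Call coordinate $j$ *pinned* if every feasible $\mathbf z$ has $z_j=Y_j$.

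**Lemma 10.** *Let $\sigma\in(0,1]$. Suppose that, for a sequence of codes of limiting rate $R$, with probability tending to $1$, the vector $\mathbf Y$ is feasible and at most $\sigma n$ of its ones are unpinned. Then $R_{\rm LP}\le R+C\sigma\log(2/\sigma)$.*

**Proof.** Also send $\mathbf G\mathbf Y$, with $\mathbf G$ drawn independently as in Lemma 9. The set $S$ of previously unpinned ones is good with probability tending to $1$. For a feasible $\mathbf z$, the vector $\mathbf g=\mathbf z-\mathbf Y$ lies in $\ker\mathbf G$. It is nonnegative outside $S$, and its entries sum to zero. So $\|\mathbf g_{S^c}\|_1\le\|\mathbf g_S\|_1$, which forces $\mathbf g=0$. ∎

Fix $\delta\in(0,1/10)$, and put $t=\lceil\delta^{-4}\rceil$ and $M=\lceil t^2/\delta^2\rceil$. Let $\zeta=\xi$ in (a) and $\zeta=p$ in (b). Below, $O(\cdot)$ may depend on $\delta$, and $o(1)$ refers to $\zeta\to0$.

Cut the source into blocks of length $N$, where $N\zeta\le t$ and $N\zeta\to t$. Send the fewer than $N$ leftover bits directly. Within a block, let $Z$ be the set of erased positions in (a), or of positions with $X_j\ne Y_j$ in (b). Every one outside $Z$ is pinned by $T_{\mathbf X}$.

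Each block gets $r=O(1)$ integer rows. If the entries of a row are bounded by $\Lambda\ge1$, its output has variance at most $\Lambda^2N\alpha$. Give a separate cell to each integer within $(\sqrt r/\delta)\Lambda\sqrt{N\alpha}$ of the mean, and add two overload cells. The row then costs
$$
\log\big(\Lambda\sqrt{N\alpha}\big)+O(1) \tag{6}
$$
bits. By Chebyshev's inequality, all $r$ outputs are conveyed exactly except with probability $\delta^2$.

Each position $j$ in a block also gets a label $a_j\in\{1,\dots,M\}$, with the labels used as evenly as possible. Two elements of $Z$ share a label with probability at most $N^2\zeta^2/M\le\delta^2$.

In each construction we exclude one more event of probability at most $\delta^2$, and show that otherwise the whole block is pinned. Since $\mathbb E|Z|^2\le2t^2$, the Cauchy–Schwarz inequality bounds the expected number of unpinned ones per block by $\sqrt6\,\delta t$. By the law of large numbers, Lemma 10 applies with $\sigma=3\delta\zeta$ when $\zeta$ is small. It adds a rate of at most
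$$
C\delta\,(1+o(1))\,\zeta\log(1/\zeta). \tag{7}
$$

**Erasures.** Let $N=\lfloor t/\xi\rfloor$ and $r=\lceil(1/2+\delta)t\rceil$. Use the rows $(a_j^i)_j$ for $0\le i<r$.

List the bits $Y_j$, $j\in Z$, in order of their labels, breaking ties by position. The number of changes between consecutive bits is stochastically dominated by a binomial variable with parameters $N$ and $\xi/2$. By Chebyshev's inequality, it is less than $r$ except with probability $\delta^2$.

Outside the excluded events there is therefore a polynomial $P$ of degree less than $r$ such that, for $j\in Z$, the value $P(a_j)$ is positive when $Y_j=1$ and negative when $Y_j=0$. Every feasible $\mathbf z$ satisfies
$$
\sum_{j\in Z}P(a_j)(z_j-Y_j)=0 .
$$
All the terms are nonpositive, so the block is pinned.

Here $\Lambda=O(1)$. By (6), the rate of the block code is at most
$$
(1+o(1))\Big(\frac12+\delta+\frac1t\Big)\frac\xi2\log\frac1\xi .
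$$
Add (7), let $\xi\to0$, and then let $\delta\to0$. This proves (a).

**One-sided errors.** To meet the lower bound we can afford about two rows per error, and their outputs must name the error with almost no waste. We use neighborliness of the moment curve, as in [9], to locate each error coarsely. We then name its exact position by a primitive lattice vector, in the spirit of Jarník's convex lattice polygons [24].

Let $\mathcal P_L$ be the set of coprime pairs in $\{1,\dots,L\}^2$. Its size is asymptotic to a positive constant times $L^2$. Choose the largest $L$ for which $N=M|\mathcal P_L|$ satisfies $Np\le t$. Then $Np\to t$ and $\log L=\frac12\log(1/p)+O(1)$. Index the positions in a block by the triples $(a_j,u_j,v_j)$ with $a_j\in\{1,\dots,M\}$ and $(u_j,v_j)\in\mathcal P_L$.

Put $t'=\lceil(1+\delta)t\rceil$. Use the $2t'+1$ rows with entries
$$
u_j(2a_j)^i+v_j(2a_j+1)^i,\qquad 0\le i\le2t',
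$$
and one further row with entries $w(u_j,v_j)$, where $w(u,v)=\lfloor2L^3u^2/v\rfloor$. The additional excluded event is $|Z|>t'$. Its probability is at most $\delta^2$.

Suppose that no excluded event occurs, and let $\mathbf z$ be feasible. On the block, the vector $\mathbf z'=\mathbf z-\mathbf X$ is nonnegative and has the same measurements as the indicator $1_Z$. Define
$$
\mu_{2a}=\sum_{j:a_j=a}z_j'u_j,\qquad \mu_{2a+1}=\sum_{j:a_j=a}z_j'v_j,
$$
and define $\mu^0$ in the same way from $1_Z$. The first $2t'+1$ rows say that $\sum_sP(s)\mu_s=\sum_sP(s)\mu^0_s$ for every polynomial $P$ of degree at most $2t'$.

The polynomial
$$
P(s)=\prod_{j\in Z}(s-2a_j)(s-2a_j-1)
$$
vanishes on the support of $\mu^0$ and is positive at all other integers. So $\mu$ is supported on its $2|Z|$ roots, and interpolation gives $\mu=\mu^0$. In particular, $\mathbf z'$ vanishes at every position whose label does not occur in $Z$.

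Now let $a$ be the label of an element of $Z$, and let $(u_0,v_0)$ be the pair of that element. Put $x=u_0/v_0$, and let $f$ be the fractional part of $2L^3u_0^2/v_0$. The linear form
$$
\ell_a(u,v)=2L^3(2xu-x^2v)-fv/v_0
$$
agrees with $w$ at $(u_0,v_0)$. At every other $(u,v)\in\mathcal P_L$, coprimality gives $uv_0\ne u_0v$, and therefore
$$
w(u,v)-\ell_a(u,v)\ \ge\ \frac{2L^3(uv_0-u_0v)^2}{v\,v_0^2}-1\ \ge\ 1 .
$$
Consider the sum of $z_j'\big(w(u_j,v_j)-\ell_{a_j}(u_j,v_j)\big)$ over the positions whose labels occur in $Z$. It is determined by $\mu$ and the last measurement. So it equals the corresponding sum for $1_Z$, which is zero. Hence $\mathbf z'$ is supported on $Z$, and $\mu=\mu^0$ gives $\mathbf z'=1_Z$. The block is pinned.

The first $2t'+1$ rows have $\Lambda=O(L)$. By (6), each costs $\frac12\log(\alpha/p^2)+O(1)$ bits. The last row has $\Lambda=2L^5$ and costs at most $\frac52\log(\alpha/p^2)+O(1)$ bits. The rate of the block code is thus at most
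$$
(1+o(1))\Big(1+\delta+\frac4t\Big)\,p\log\frac\alpha{p^2}.
$$
Add (7), let $p\to0$, and then let $\delta\to0$. Since $\log(\alpha/p^2)\ge\log(1/p)$, all estimates are uniform in $\alpha\in[p,1/2]$. This proves (b). ∎

## VII. Conclusion

For a binary source with $0<H(Y|X)<H(Y)$, real linear encoding with fixed-rate scalar quantization cannot reach the Slepian–Wolf rate under the LP relaxation, even with rounding. For a uniform source the loss of LP decoding is of order $I(X;Y)h(p)$. For rare erasures of a uniform source, and for rare one-sided errors, we have found the leading term of the optimal rate.

Several questions remain open. For a uniform source observed through a binary symmetric channel, our bounds place $R_{\rm LP}/H$ between $2-o(1)$ and an absolute constant as $p\to0$, but do not identify a limit. Theorem 1(b) leaves out the countably many sources whose odds are an algebraic unit other than $1$. We do not know whether the logarithmic factor in Theorem 2 survives rounding, and we have not treated larger alphabets.

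## Appendix: Proof of Lemma 6

Let $W_j$ denote the columns of $\mathbf W$. The vector $\mathbf y$ is exposed exactly when no nontrivial nonnegative combination of the vectors $(1-2y_j)W_j$ vanishes. By Gordan's theorem, this means that some $\mathbf a\in\mathbb R^w$ satisfies $(2y_j-1)\,\mathbf a\cdot W_j>0$ for all $j$. Distinct exposed vectors thus give distinct cells of an arrangement of $N$ hyperplanes in $\mathbb R^w$. There are at most $B(N,w)$ such cells [12].

For the second claim, let $\mathbf y^0$ be the given vector and put $v_j=(1-2y^0_j)W_j$. We must count the cells on which at most $k$ of the forms $\mathbf a\cdot v_j$ are positive. A small perturbation destroys no cell, so assume that any $w$ of the $v_j$ are linearly independent.

The closure of each such cell is a pointed cone and has an extreme ray. On that ray exactly $w-1$ forms vanish and at most $k$ are positive. Call any ray with these two properties *low*. A low ray lies in the closure of at most $2^{w-1}$ cells.

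Keep each index independently with probability $1/2$. Say that a low ray *survives* if all its vanishing forms are kept and none of its positive forms is. This has probability at least $2^{-(w-1)-k}$.

If fewer than $w$ indices are kept, at most two rays survive. Otherwise the survivors are extreme rays of the pointed cone
$$
\{\mathbf a:\ \mathbf a\cdot v_j\le0\text{ for all kept }j\}.
$$
Applying (T4) to a cross-section of this cone bounds their number by $2B(N,w/2)$. Taking expectations, there are at most $2^{w+k}B(N,w/2)$ low rays. Hence there are at most $2^{2w+k}B(N,w/2)$ cells of the required kind. ∎
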